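\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Jc}{J_{\mathrm{con}}}
\newcommand{\Jp}{J_{\mathrm{per}}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{The Calibrated Periodic-CUSUM Is Within $2(T-1)$ Samples\\ of Lorden's Optimum, and This Is Sharp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Periodic-CUSUM algorithm is first-order asymptotically optimal for detecting a change between two known independent and periodically identically distributed (i.p.i.d.) laws of period $T$. We determine how much any other algorithm can gain over it under Lorden's criterion. If the post-change laws are absolutely continuous with respect to the pre-change laws, then no stopping rule with at least the same mean time to false alarm is faster by more than $2(T-1)$ samples. This holds at every threshold and for all such laws. Applying the best periodic thresholds to the same statistic reduces the loss to at most $T-1$. Ties at a threshold may be randomized throughout. Bernoulli examples show that both constants are sharp for every $T\ge2$, even as the false alarm rate goes to zero. For data driven by an observed finite irreducible Markov chain, the two bounds hold with $T-1$ replaced by the largest mean hitting time of the post-change chain.
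\end{abstract}

\section{Introduction}

In quickest change detection, an observer must announce a change in the law of a data stream soon after it happens, while raising few false alarms. For i.i.d.\ data and Lorden's worst-case delay \cite{lorden}, the problem is solved. Moustakides \cite{mous86} proved that the CUSUM rule is exactly optimal, and Ritov \cite{ritov} gave a second proof. For general dependent or nonstationary data in discrete time, the standard guarantees for CUSUM are asymptotic \cite{lai,fuh}.

Traffic counts, social media activity and neural recordings have statistics that repeat in time. Banerjee, Gurram and Whipps \cite{bgw} modeled such data as i.p.i.d.\ processes and proposed the Periodic-CUSUM algorithm. They proved that its delay is optimal up to a factor $1+o(1)$ when the densities are fixed and the mean time to false alarm tends to infinity. The extensions of this minimax theory in \cite{bgw-minimax,oley} are also of first order. The Bayesian version of the problem is solved exactly by periodic thresholds \cite{bgw-bayes}. On this basis, \cite[Section VIII]{bgw-minimax} predicts that the Periodic-CUSUM is not exactly minimax and conjectures that periodic thresholds are. These results leave open how many samples a better algorithm could save.

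In this paper we answer that question for known pre- and post-change laws, the latter absolutely continuous with respect to the former. Let $J^*(\beta)$ be the optimal Lorden delay when the mean time to false alarm is at least $\beta$. Let $\Jc(\beta)$ and $\Jp(\beta)$ be the best delays obtained by comparing the Periodic-CUSUM statistic with a constant threshold and with periodic thresholds, with ties randomized. We prove that
\begin{equation}\label{eq:main}
\sup\,[\Jc(\beta)-J^*(\beta)]=2(T-1),\qquad \sup\,[\Jp(\beta)-J^*(\beta)]=T-1,
\end{equation}
where the suprema are over all such laws of period $T$ and all $\beta\ge1$. For $T=1$ this is Moustakides's theorem. For $T\ge2$, periodic thresholds remove exactly half of the worst-case loss. The conjecture is therefore false for thresholds applied to the Periodic-CUSUM statistic.

The closest earlier result is Moustakides's theorem itself. Applied to whole periods, which are i.i.d., it shows that a CUSUM of blocks loses $O(T)$ samples. That is a different rule from the Periodic-CUSUM, which restarts and stops inside periods. We borrow two ideas. The first, from \cite{mous86}, is to average delays with the reflection weights of CUSUM and then solve an optimal stopping problem. The second is to measure delay with a different clock. In continuous time, CUSUM is exactly optimal for continuous-path models when time is measured by Kullback--Leibler information \cite{mous04,cf}, and for proportional changes of a Poisson intensity when time is measured by the number of events \cite{els}. The new step here is to construct a clock in discrete time, where the statistic overshoots its threshold. Our clock depends on the threshold, and it is used for the delay only.

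\section{Model and Problem Formulation}\label{sec:model}

We use the change point model of \cite{bgw}. The observations $X_1,X_2,\dots$ are independent, and $X_n$ has density $f_n$ for $n<\nu$ and $g_n$ for $n\ge\nu$. Both sequences of densities are known and have period $T$. We assume that
\begin{equation}\label{eq:assume}
g_i\ll f_i\ \text{ for all } i,\qquad g_i\ne f_i\ \text{ for some } i,
\end{equation}
as probability laws. This is weaker than the condition $0<I<\infty$ of \cite{bgw}, where $I=\frac1T\sum_{i=1}^T D(g_i\|f_i)$.

Rules may randomize by means of i.i.d.\ uniform variables $U_0,U_1,\dots$ on $(0,1)$, independent of the data. A rule is a stopping time $\tau\ge1$ of $\F_n=\sigma(X_1,\dots,X_n,U_0,\dots,U_n)$. We write $\E_\nu$ for expectation when the change point is $\nu$, and $\E_\infty$ when there is no change. Lorden's delay and its optimal value are
\[
J(\tau)=\sup_{k\ge0}\,\esssup\,\E_{k+1}[(\tau-k)^+\mid\F_k],\qquad
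J^*(\beta)=\inf\{J(\tau):\E_\infty\tau\ge\beta\}.
\]
The delay in \cite{bgw} is counted as $\tau-\nu$, which is one sample less. Differences of delays are not affected.

Let $L_n=g_n(X_n)/f_n(X_n)$. The Periodic-CUSUM statistic $W_n$ of \cite{bgw} is the logarithm of
\begin{equation}\label{eq:Y}
Y_n=\max_{1\le k\le n}L_k\cdots L_n=(Y_{n-1}\vee1)L_n,\qquad Y_0=0 .
\end{equation}

\begin{definition}
A threshold rule is a rule of the form
\begin{equation}\label{eq:rule}
\inf\{n\ge1:\ Y_n>h_n,\ \text{ or }\ Y_n=h_n\text{ and }U_n<\theta_n\},
\end{equation}
where $h_n\in[0,\infty]$ and $\theta_n\in[0,1]$. It is a periodic-threshold rule if $(h_n,\theta_n)$ has period $T$. It is a constant-threshold rule, denoted by $\tau_c$, if $(h_n,\theta_n)=(h,\theta)$ for all $n$ and $h<\infty$.
\end{definition}

The algorithm of \cite{bgw} is $\tau_c$ with $h=e^A$ and $\theta=0$. As in the i.i.d.\ theory, randomizing ties allows every false alarm constraint to be met with equality. We define $\Jc(\beta)$ and $\Jp(\beta)$ by restricting the infimum in $J^*(\beta)$ to constant-threshold and periodic-threshold rules. Thus $J^*\le\Jp\le\Jc$.

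Section~\ref{sec:const} treats constant thresholds and Section~\ref{sec:per} treats periodic thresholds. Section~\ref{sec:markov} extends both bounds to a Markov phase. All proofs are in Section~\ref{sec:proofs}.

\section{A Sharp Lower Bound for General i.p.i.d.\ Processes}\label{sec:const}

Our first result bounds the delay of every rule from below by the delay of the Periodic-CUSUM.

\begin{theorem}\label{thm:LB}
Assume \eqref{eq:assume}, and let $\tau_c$ be any constant-threshold rule. Every rule $\tau$ with $\E_\infty\tau\ge\E_\infty\tau_c$ satisfies
\[
J(\tau)\ \ge\ J(\tau_c)-2(T-1).
\]
Moreover, every $\beta\ge1$ equals $\E_\infty\tau_c$ for some $(h,\theta)$. Hence $\Jc(\beta)\le J^*(\beta)+2(T-1)$ for all $\beta\ge1$.
\end{theorem}

The comparison is made at the actual mean time to false alarm of $\tau_c$, which may exceed the guarantee $e^A$ of \cite{bgw}. The loss does not depend on $I$, on $\beta$, or on any moment of the likelihood ratios. In particular, $\Jc/J^*\to1$ along every sequence of laws and constraints for which $J^*/T\to\infty$, however weak the change becomes.

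The proof identifies two losses of at most $T-1$ each. First, the delay of $\tau_c$ depends on the slot of the period in which the change occurs. Second, a constant threshold is the right one only if the slots are charged suitable unequal costs $c_1,\dots,c_T$, with sum $T$. We prove that these costs are positive. The difference between accumulated cost and elapsed time therefore oscillates by at most $T-1$.

The next theorem shows that the two losses can occur together.

\begin{theorem}\label{thm:sharp}
Let $T\ge2$ and $\epsilon>0$.
\begin{enumerate}
\item[(a)] There are Bernoulli i.p.i.d.\ laws of period $T$, with $0<I<\infty$, for which
\[
\limsup_{\beta\to\infty}\,[\Jc(\beta)-J^*(\beta)]\ \ge\ 2(T-1)-\epsilon .
\]
\item[(b)] There are such laws, and arbitrarily large thresholds, for which the nonrandomized rule ($\theta=0$) satisfies
\[
J(\tau_c)-J^*(\E_\infty\tau_c)\ \ge\ \max\{2,\,2T-3\}-\epsilon .
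\]
\end{enumerate}
\end{theorem}

By part (b), the treatment of ties affects the best constant in the first inequality of Theorem~\ref{thm:LB} by at most one sample.

\section{Change Detection With Periodic Thresholds}\label{sec:per}

Giving each slot its own threshold removes the second loss.

\begin{theorem}\label{thm:per}
Under \eqref{eq:assume}, $\Jp(\beta)\le J^*(\beta)+T-1$ for all $\beta\ge1$.
\end{theorem}

The first loss is caused by the statistic, which is reflected at the same level in every slot. It can survive every choice of periodic thresholds.

\begin{theorem}\label{thm:persharp}
Let $T\ge2$ and $\epsilon>0$. There are Bernoulli i.p.i.d.\ laws of period $T$, with $0<I<\infty$, for which
\[
\limsup_{\beta\to\infty}\,[\Jp(\beta)-J^*(\beta)]\ \ge\ T-1-\epsilon .
\]
\end{theorem}

The four theorems together give \eqref{eq:main}.

\section{Detection With an Observed Markov Phase}\label{sec:markov}

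The number $T-1$ enters our bounds as the longest time needed to pass from one slot to another. The bounds remain true when this passage is random.

Let $\Xi$ be a finite set of phases. Let $\xi_0\in\Xi$ be fixed and $\xi_n=\Phi(\xi_{n-1},X_n)$ for a known measurable map $\Phi$. Given the past, $X_n$ has density $f(\cdot\mid\xi_{n-1})$ for $n<\nu$ and $g(\cdot\mid\xi_{n-1})$ for $n\ge\nu$. Define $Y_n$ by \eqref{eq:Y} with $L_n=g(X_n\mid\xi_{n-1})/f(X_n\mid\xi_{n-1})$. In \eqref{eq:rule}, let $(h_n,\theta_n)$ be a function of $\xi_n$, and let $\Jp$ refer to these phase-dependent rules.

\begin{theorem}\label{thm:markov}
Suppose that $g(\cdot\mid x)\ll f(\cdot\mid x)$ for all $x$, that the two laws differ for some $x$, and that the post-change phase chain is irreducible. Let $H$ be the largest mean hitting time of that chain, that is, the maximum over $x,x'$ of the mean of $\inf\{n\ge0:\xi_n=x'\}$ given $\xi_0=x$.
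\begin{enumerate}
\item[(a)] If $\tau_c$ is a constant-threshold rule and $\E_\infty\tau\ge\E_\infty\tau_c$, then $J(\tau)\ge J(\tau_c)-2H$. Every $\beta\ge1$ equals $\E_\infty\tau_c$ for some $(h,\theta)$.
\item[(b)] $\Jp(\beta)\le J^*(\beta)+H$ for all $\beta\ge1$.
\end{enumerate}
\end{theorem}

An i.p.i.d.\ process has $\xi_n=n\bmod T$ and $H=T-1$. So Theorems~\ref{thm:LB} and~\ref{thm:per} are special cases, and the coefficients of $H$ cannot be lowered. If an observed position on a cycle of $T$ slots advances with probability $a$ at each sample, then $H=(T-1)/a$. Taking $\xi_n=X_n$ covers a change in the transition matrix of a finite Markov chain.

\section{Conclusions and Future Work}

For known i.p.i.d.\ laws satisfying \eqref{eq:assume}, we found the exact worst-case excess Lorden delay of the Periodic-CUSUM statistic. It is $2(T-1)$ with one calibrated threshold and $T-1$ with periodic thresholds. Our extremal examples have discrete likelihood ratios, and we do not know the best constants within the Gaussian or Poisson family. We make no claim about Pollak's criterion \cite{pollak}, for which a nonasymptotic theory is developed in \cite{tajer}. It would be interesting to find the cost of a single threshold in that setting.

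\section{Proofs}\label{sec:proofs}

\subsection{The two general bounds}

We work under the assumptions of Theorem~\ref{thm:markov}. Write $\E^f_{x,y}$ and $\E^g_{x,y}$ for expectation when $(\xi_0,Y_0)=(x,y)$ and all observations are pre-change or post-change, respectively. We omit $y$ when it is $0$. A threshold rule always takes at least one observation. We often use the following \emph{monotonicity}: for the same data and coins, raising $Y_0$ cannot lower any $Y_n$, so it cannot postpone the alarm of a threshold rule. Put
\[
S_n=Y_n\vee1,\qquad w_n=(1-Y_n)^+ .
\]

\begin{lemma}\label{lem:basic}
(i) For each $k$, the product $L_{k+1}\cdots L_n$ tends a.s.\ to $0$ under $\Prob^f_x$ and to $\infty$ under $\Prob^g_x$.

(ii) Let $\tau$ be a threshold rule with finite phase-dependent thresholds. Then $\E^f_{x,y}\tau$ and $\E^g_{x,y}\tau$ are bounded in $(x,y)$. With $e(x)=\E^g_x\tau$,
\[
J(\tau)\le\max_x e(x)\le\min_x e(x)+H .
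\]
\end{lemma}

\begin{proof}
(i) Let $\mu(x)=\int\sqrt{f(\cdot\mid x)g(\cdot\mid x)}\in(0,1]$. It is less than $1$ for some $x$. Every transition that is possible after the change is possible before it, so both phase chains are irreducible. Hence $\prod_{i=k+1}^n\mu(\xi_{i-1})\to0$ a.s.\ under both laws. The products $\prod_{i=k+1}^n [L_i^{1/2}/\mu(\xi_{i-1})]$ under $\Prob^f_x$ and $\prod_{i=k+1}^n [L_i^{-1/2}/\mu(\xi_{i-1})]$ under $\Prob^g_x$ are nonnegative martingales. They have finite limits, which gives (i).

(ii) By (i), there is an $N$ such that, from every phase, $L_1\cdots L_N$ exceeds all thresholds with positive post-change probability. By absolute continuity the pre-change probability is also positive. Since $Y_N\ge L_1\cdots L_N$, the Markov property gives uniform geometric tails for $\tau$. By monotonicity, the mean remaining post-change time in phase $x$ is at most $e(x)$, so $J(\tau)\le\max e$. Applying this at the hitting time of $x'$ gives $e(x)\le H+e(x')$.
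\end{proof}

The next identity is the averaging step of \cite{mous86}, with a cost attached to each phase.

\begin{lemma}\label{lem:weights}
For any initial phase, any rule $\tau$ and any $c:\Xi\to[0,\infty)$,
\[
\E_\infty\sum_{n=0}^{\tau-1}c(\xi_n)S_n
=\E_\infty\sum_{k=0}^{\tau-1}w_k\,\E_{k+1}\Big[\sum_{n=k}^{\tau-1}c(\xi_n)\,\Big|\,\F_k\Big].
\]
\end{lemma}

\begin{proof}
We have $S_0=w_0=1$ and $S_n=S_{n-1}L_n+w_n$, so $S_n=\sum_{k=0}^n w_kL_{k+1}\cdots L_n$. The product $L_{k+1}\cdots L_n$ is the density of $\Prob_{k+1}$ with respect to $\Prob_\infty$ on $\F_n$, and $\{\tau>n\}\in\F_n$. The left side is therefore $\sum_k\sum_{n\ge k}\E_{k+1}[w_kc(\xi_n)\mathbf 1\{\tau>n\}]$. Now condition on $\F_k$, on which $\Prob_{k+1}=\Prob_\infty$.
\end{proof}

We now construct the clock. This is the main step.

\begin{lemma}\label{lem:clock}
Let $\tau_c$ have threshold $h>0$, and let $\pi$ be the stationary law of the post-change phase chain. There are $\lambda>0$ and $c:\Xi\to(0,\infty)$ with $\sum_x\pi(x)c(x)=1$ such that every bounded rule $\tau$ satisfies
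\begin{equation}\label{eq:clock}
\lambda(\E_\infty\tau-\E_\infty\tau_c)\le
\E_\infty\sum_{k=0}^{\tau-1}w_k\Big(\E_{k+1}\Big[\sum_{n=k}^{\tau-1}c(\xi_n)\,\Big|\,\F_k\Big]-d(\xi_k)\Big),
\end{equation}
where $d(x)=\E^g_x\sum_{n=0}^{\tau_c-1}c(\xi_n)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a pointwise inequality.} Take any $c\ge0$ and define
\begin{align*}
C(x,y)&=\E^g_{x,y}\sum_{n=0}^{\tau_c-1}c(\xi_n),\\
\bar C(x,y)&=C(x,y)\big(\mathbf 1\{y<h\}+(1-\theta)\mathbf 1\{y=h\}\big),\qquad
F(x,y)=\int_y^\infty\bar C(x,v)\,dv .
\end{align*}
These functions are nonnegative and bounded. Also $C(x,y)=d(x)$ for $y\le1$, and $F(x,y)=0$ for $y\ge h$. Conditioning on the first observation gives
\begin{equation}\label{eq:first}
C(x,y)=c(x)+\E^f_x\big[L_1\bar C(\xi_1,(y\vee1)L_1)\big].
\end{equation}
Put
\[
G(x,y)=F(x,y)-\E^f_xF(\xi_1,(y\vee1)L_1)+c(x)(y\vee1)-d(x)(1-y)^+ .
\]
We claim that
\begin{equation}\label{eq:G}
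G(x,y')-G(x,y)=\int_y^{y'}[C(x,v)-\bar C(x,v)]\,dv,\qquad 0\le y\le y'.
\end{equation}
For $y'\le1$ this holds because $C=d$ on $[0,1]$. For $y\ge1$ it follows from \eqref{eq:first}, Fubini's theorem and
\[
F(\xi_1,yL_1)-F(\xi_1,y'L_1)=\int_y^{y'}L_1\bar C(\xi_1,vL_1)\,dv .
\]
The remaining case follows by splitting at $1$. The integrand in \eqref{eq:G} is nonnegative and vanishes on $[0,h)$. Therefore
\begin{equation}\label{eq:point}
G(x,y)\ge\lambda_c(x):=G(x,h),\qquad\text{with equality for }y\le h .
\end{equation}

\emph{Step 2: summation.} Let $\tau$ be a bounded rule or $\tau_c$. The terms in $F$ telescope, so
\begin{equation}\label{eq:sum}
\E^f_x\sum_{n=0}^{\tau-1}G(\xi_n,Y_n)=F(x,0)-\E^f_xF(\xi_\tau,Y_\tau)+\E^f_x\sum_{n=0}^{\tau-1}[c(\xi_n)S_n-d(\xi_n)w_n].
\end{equation}
For $\tau_c$ this is justified because $\tau_c$ is integrable and the summands are bounded.

Take $\tau=\tau_c$. Then $Y_n\le h$ for $n<\tau_c$, and $F(\xi_{\tau_c},Y_{\tau_c})=0$. On $\{w_k>0,\ \tau_c>k\}$ the conditional expectation in Lemma~\ref{lem:weights} equals $d(\xi_k)$, so the last term of \eqref{eq:sum} is zero. Since $C(x,\cdot)\ge c(x)$, we obtain
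\begin{equation}\label{eq:pos}
\E^f_x\sum_{n=0}^{\tau_c-1}\lambda_c(\xi_n)=F(x,0)\ge h\,c(x)\qquad\text{for every }x .
\end{equation}

\emph{Step 3: choice of $c$.} We have
\[
\lambda_c(x)=(h\vee1)c(x)-d(x)(1-h)^+-\E^f_xF(\xi_1,(h\vee1)L_1).
\]
Both $d$ and $F$ are linear in $c$ with nonnegative coefficients. Hence $\lambda_c=(h\vee1)(c-Kc)$ for a nonnegative matrix $K$ that does not depend on $c$. Let $r$ be its spectral radius. By the Perron--Frobenius theorem, $Kc=rc$ for some nonzero $c\ge0$. If $r\ge1$, this $c$ has $\lambda_c\le0$, which contradicts \eqref{eq:pos}. So $r<1$.

Now take $c$ to be the multiple of $\sum_{i\ge0}K^i\mathbf 1$ that has $\pi$-mean one. Then $c>0$, and $\lambda_c$ is a constant $\lambda>0$. By \eqref{eq:pos}, $F(\xi_0,0)=\lambda\E_\infty\tau_c$. Substitute this and \eqref{eq:point} in \eqref{eq:sum}, use $F\ge0$, and apply Lemma~\ref{lem:weights}. The result is \eqref{eq:clock}.
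\end{proof}

We will use the following standard calibration argument twice.

\begin{lemma}\label{lem:cal}
For $t\in\mathbb R$, let $Z_n(t)$ be a function of $X_1,\dots,X_n$ that is continuous and strictly decreasing in $t$, and tends to $-\infty$ as $t\to\infty$. Let $\tau_{t,\theta}$ be the first $n\ge1$ at which $Z_n(t)>0$, or $Z_n(t)=0$ and $U_n<\theta$. Suppose that $\E_\infty\tau_{t,0}<\infty$ for all $t$, and that $\tau_{t,0}\equiv1$ for some $t$. Then every $\beta\ge1$ equals $\E_\infty\tau_{t,\theta}$ for some $(t,\theta)$.
\end{lemma}

\begin{proof}
The times $\tau_{t,0}$ increase to infinity with $t$, so $t^*=\sup\{t:\E_\infty\tau_{t,0}\le\beta\}$ is finite. Almost surely, $\tau_{t,0}\to\tau_{t^*,1}$ as $t\uparrow t^*$, and $\tau_{t,0}\to\tau_{t^*,0}$ as $t\downarrow t^*$. By dominated convergence, $\E_\infty\tau_{t^*,1}\le\beta\le\E_\infty\tau_{t^*,0}$, and $\E_\infty\tau_{t^*,\theta}$ is continuous in $\theta$.
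\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:LB} and~\ref{thm:markov}(a)]
Every $\beta\ge1$ is attained, by Lemma~\ref{lem:cal} with $Z_n(t)=Y_n-t$; here $t^*\ge0$. If $h=0$, then $J(\tau_c)=1\le J(\tau)$. So let $h>0$, and take $c,d,\lambda$ from Lemma~\ref{lem:clock}.

Let $\Pi$ be the post-change transition matrix of the phase. It is irreducible and $c-1$ has $\pi$-mean zero, so there is a $\varphi$ with $\varphi-\Pi\varphi=c-1$. After the change, $\varphi(\xi_n)+\sum_{i<n}(c(\xi_i)-1)$ is a martingale with bounded increments. Thus every integrable stopping time $\sigma$ satisfies
\begin{equation}\label{eq:poisson}
\E^g_x\sum_{n=0}^{\sigma-1}c(\xi_n)=\E^g_x\sigma+\varphi(x)-\E^g_x\varphi(\xi_\sigma).
\end{equation}
Take $\sigma$ to be the hitting time of $x'$. The left side is nonnegative, so $\varphi(x')-\varphi(x)\le H$. Hence $\max\varphi-\min\varphi\le H$.

Next take $\sigma=\tau_c$. By Lemma~\ref{lem:basic},
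\[
d(x)\ge J(\tau_c)-H+\varphi(x)-\max\varphi .
\]
Finally, the conditional form of \eqref{eq:poisson} gives, on $\{\tau\wedge N>k\}$,
\[
\E_{k+1}\Big[\sum_{n=k}^{(\tau\wedge N)-1}c(\xi_n)\,\Big|\,\F_k\Big]\le J(\tau)+\varphi(\xi_k)-\min\varphi .
\]
Suppose that $\eta=J(\tau_c)-J(\tau)-2H$ is positive, and apply \eqref{eq:clock} to $\tau\wedge N$. Each factor multiplying $w_k$ is at most $-\eta$, and $w_0=1$. Therefore $\E_\infty[\tau\wedge N]\le\E_\infty\tau_c-\eta/\lambda$ for all $N$. This contradicts $\E_\infty\tau\ge\E_\infty\tau_c$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:per} and~\ref{thm:markov}(b)]
Let $\delta>J^*(\beta)$, and take a rule $\sigma$ with $J(\sigma)\le\delta$ and $\E_\infty\sigma\ge\beta$. We may assume $\E_\infty\sigma=\beta$. Otherwise replace $\sigma$ by $\sigma\wedge\lfloor z+U_0\rfloor$ for a suitable $z\ge1$, which does not increase $J$. Let
\[
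\psi(y)=(y\vee1)-\delta(1-y)^+ ,
\]
a strictly increasing function. By Lemma~\ref{lem:weights} with $c=1$, $\E_\infty\sum_{n<\sigma}\psi(Y_n)\le0$. We will show that a threshold rule minimizes this cost among all rules with mean $\beta$.

\emph{Step 1: the cost is bounded below.} We first show that $\sum_kw_k=\infty$ a.s.\ under $\Prob^f_x$. Note that $Y_i=S_i(1-w_i)$. If the sum is finite, then $\prod_{i>k}(1-w_i)>0$ for some $k$, and
\[
1\le S_n=S_k\prod_{i=k+1}^n\frac{L_i}{1-w_i}\qquad\text{for all } n>k.
\]
By Lemma~\ref{lem:basic}(i), this has probability zero. It follows that $\E^f_xS_n=\sum_{k\le n}\E^f_xw_k\to\infty$.

Given $t\in\mathbb R$, we can therefore choose $N$ and $b$ with $\E^f_x[S_N\wedge b]\ge t+\delta$ for all $x$. By monotonicity the same holds from every $(x,y)$. For any bounded stopping time $\tau\ge0$, the Markov property now gives
\[
\E^f_{x,y}\sum_{n<\tau}S_n\ge\E^f_{x,y}\sum_{n<\tau}(S_{n+N}\wedge b)-Nb\ge(t+\delta)\E^f_{x,y}\tau-Nb .
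\]
Since $\psi(Y_n)\ge S_n-\delta$, we get $\E^f_{x,y}\sum_{n<\tau}(\psi(Y_n)-t)\ge-Nb$.

\emph{Step 2: the threshold rule.} Let $V_t^0=0$ and
\[
V_t^{i+1}(x,y)=\min\big\{0,\ \psi(y)-t+\E^f_xV_t^i(\xi_1,(y\vee1)L_1)\big\}.
\]
By backward induction, $V_t^i$ is the least value of $\E^f_{x,y}\sum_{n<\tau}(\psi(Y_n)-t)$ over $0\le\tau\le i$. So $V_t^i$ decreases to a limit $V_t$ with values in $[-Nb,0]$. The limit satisfies $V_t=\min\{0,Q_t\}$, where
\[
Q_t(x,y)=\psi(y)-t+\E^f_xV_t(\xi_1,(y\vee1)L_1).
\]
By induction, each $V_t^i$ is nondecreasing in $y$, and is concave and nonincreasing in $t$. The same holds for $V_t$. Hence $Q_t$ is strictly increasing and unbounded in $y$. In $t$ it is finite and concave, hence continuous, and it decreases strictly to $-\infty$. It is positive everywhere when $t<\psi(0)$.

Take $Z_n(t)=Q_t(\xi_n,Y_n)$ in Lemma~\ref{lem:cal}. Each $\tau_{t,\theta}$ is a threshold rule with finite thresholds $h(x)=\inf\{y\ge0:Q_t(x,y)\ge0\}$. Its tie probability in phase $x$ is $0$, $\theta$ or $1$, according as $Q_t(x,h(x))$ is negative, zero or positive. It is integrable by Lemma~\ref{lem:basic}. So some $\tau^\circ=\tau_{t,\theta}$ has $\E_\infty\tau^\circ=\beta$.

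\emph{Step 3: comparison.} We have $\psi(Y_n)-t=Q_t(\xi_n,Y_n)-\E_\infty[V_t(\xi_{n+1},Y_{n+1})\mid\F_n]$, and $V_t$ is bounded. Thus every integrable rule $\tau$ satisfies
\[
\E_\infty\sum_{n=0}^{\tau-1}(\psi(Y_n)-t)=Q_t(\xi_0,0)+\E_\infty\sum_{n=1}^{\tau-1}Q_t(\xi_n,Y_n)^++\E_\infty Q_t(\xi_\tau,Y_\tau)^- .
\]
The last two terms are nonnegative, and they vanish for $\tau^\circ$. The rules $\tau^\circ$ and $\sigma$ have the same mean. With $e(x)=\E^g_x\tau^\circ$, Lemma~\ref{lem:weights} therefore gives
\[
\E_\infty\sum_{k<\tau^\circ}w_k(e(\xi_k)-\delta)=\E_\infty\sum_{n<\tau^\circ}\psi(Y_n)\le\E_\infty\sum_{n<\sigma}\psi(Y_n)\le0 .
\]
Since $w_0=1$, this forces $\min e\le\delta$. By Lemma~\ref{lem:basic}, $J(\tau^\circ)\le\delta+H$. Let $\delta\downarrow J^*(\beta)$.
\end{proof}

\subsection{The examples}

Both sharpness theorems use one family of Bernoulli laws. Fix $\rho,p\in(0,1)$ and a slot $j\in\{2,3\}$ with $j\le T$. Put
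\[
q=p(1-\rho),\qquad s=1-q>\rho,\qquad u=p\rho/s .
\]
Choose $s_i\in(0,1]$ for the slots $i\ne j$, with product $s$. Let
\begin{equation}\label{eq:example}
f_i(1)=s_i,\quad g_i(1)=1\quad(i\ne j),\qquad\qquad f_j(1)=u,\quad g_j(1)=p .
\end{equation}
Then $0<I<\infty$. Call a $0$ in a slot $i\ne j$ a \emph{reset}, and a $1$ in slot $j$ a \emph{hit}. In a slot $i\ne j$, the likelihood ratio is $0$ at a reset and $1/s_i$ otherwise. In slot $j$ it is $s/\rho$ at a hit and $s$ otherwise, because $1-u=(1-p)/s$. Each period is of one of three types:
\begin{center}
\begin{tabular}{lccc}
type of period & pre-change probability & post-change probability & product of the $L_n$\\ \hline
no reset, no hit (\emph{quiet}) & $1-p$ & $1-p$ & $1$\\
no reset, a hit & $p\rho$ & $p$ & $1/\rho$\\
at least one reset & $q$ & $0$ & $0$
\end{tabular}
\end{center}

We compare threshold rules with the following rule $\sigma$, which has parameters $m\ge3$ and $\gamma\in[0,1]$. It keeps a counter, initially $0$, that is updated at the end of each period. A period with a reset sets the counter to $0$, \emph{even if it also contains a hit}. Any other period with a hit adds $1$. When the counter moves up to $m-1$, the rule becomes \emph{armed} with probability $\gamma$. When it moves up to $m$, the rule becomes armed surely. An armed rule stops at the next observation, which is in slot $1$, unless that observation is a reset. In that case it is disarmed.

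Let $t_1$ be the first time at which the counter equals $m-1$. Let $t_2$ be the end of the first later period with a reset.

\begin{lemma}\label{lem:sigma}
We have $\E_\infty t_1=(T/q)(\rho^{1-m}-1)$ and $\E_\infty t_2=\E_\infty t_1+T/q$. Moreover,
\[
J(\sigma)\le\frac{(m-\gamma)T}{p}+T,\qquad
\E_\infty\sigma\ge\frac{\E_\infty t_1}{\alpha_\sigma},\quad\text{where }\ \alpha_\sigma=s_1[\rho+(1-\rho)\gamma].
\]
\end{lemma}

\begin{proof}
Under $\Prob_\infty$, the gaps between non-quiet periods are geometric, with a mean of $1/p$ periods. Independently of the gaps, each non-quiet period raises the counter with probability $\rho$ and clears it otherwise. A run of $m-1$ successes takes $(\rho^{1-m}-1)/(1-\rho)$ trials on average. This gives $\E_\infty t_1$, and the formula for $\E_\infty t_2$ is immediate.

The rule does not stop before $t_1$, and it stops by $t_2$ with probability $\alpha_\sigma$. Otherwise it starts afresh at $t_2$. So $\E_\infty\sigma\ge\E_\infty t_1+(1-\alpha_\sigma)\E_\infty\sigma$.

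After a change, the current period is completed within $T-1$ samples. Whatever the history, the rule then needs at most $m-\gamma$ hits on average to become armed. Each hit takes $T/p$ samples on average, and one more sample is needed to stop.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix $\rho$ and let $p$ be small. Constants in $O(\cdot)$ depend only on $\rho$. Set $s_i=1-p^2$ for $i\in\{j-1,T\}\setminus\{1,j\}$, and $s_i=1$ for all other $i\notin\{1,j\}$. The condition on the product then gives $s_1=1-q+O(p^2)$, which is less than $1$ for small $p$. Let $\tau_c$ have $h=\rho^{-m}$ and
\[
\theta=1\ \text{ if } j=T,\qquad \theta=\sqrt p\ \text{ if } j=2<T,\qquad \theta=0\ \text{ if } j=3<T .
\]
Let $\sigma$ have $\gamma=2p\rho^2$.

\emph{Step 1: the delays.} Let $\nu=j+1$, after a history with no reset and no hit. Then no alarm has been raised, and $S_j=1$. From then on, each group of $T$ observations multiplies the statistic by $1/\rho$ if it ends in a hit, and by $1$ otherwise. The earlier partial products within a group lie in $[1,1/s]$. Before the $m$th hit, therefore, $Y_n\le\rho^{1-m}/s<h$. That hit takes $mT/p$ samples on average and brings $Y_n$ to exactly $h$. If $j<T$, then $Y_n=h$ in the slots $j,\dots,T-1$. With probability $(1-\theta)^{T-j}$, the alarm then waits until slot $T$. By Lemma~\ref{lem:sigma},
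\begin{equation}\label{eq:gap}
J(\tau_c)-J(\sigma)\ge(T-j)(1-\theta)^{T-j}+2\rho^2T-T,
\end{equation}
where the first term is $0$ if $j=T$.

\emph{Step 2: the false alarms.} We bound $\alpha_c=\Prob_\infty(\tau_c\le t_2)$ from below. By \eqref{eq:Y}, $Y_n$ is at least the product of the likelihood ratios over any window ending at $n$. Consider the run of reset-free periods that is in progress at $t_1$. With probability $1-\rho^{m-1}$, it is preceded by a period with a reset. Given the types of all periods, that period is distributed as a single period conditioned to contain a reset.

Let $B$ be the event that this preceding period exists, has its only reset in slot $1$, and contains a hit. Then $B\in\F_{t_1}$ and
\[
\Prob_\infty(B)=(1-\rho^{m-1})\,\frac{(1-s_1)(s/s_1)\,u}{q}=(1-\rho^{m-1})\big(p\rho+O(p^2)\big).
\]
On $B$, the slots $2,\dots,T$ of that period have product $s_1/\rho$. In slot $j-1$ of each period of the run after $t_1$, it follows that
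\[
Y_n\ge\frac{s_1}{\rho}\cdot\rho^{1-m}\cdot\frac1{s_1\cdots s_{j-1}}\ge h .
\]
The last inequality is strict if $j=3$. In all cases, each such period raises the alarm with conditional probability at least $\sqrt p$. Hence
\[
\Prob_\infty(\tau_c>t_2\mid B)\le\frac{q}{q+s\sqrt p}\le\sqrt p .
\]

Independently of $B$, the run reaches an $m$th hit with probability $\rho$. The periods from its first hit to its $m$th hit then have product $h$. If $j=T$, this forces an alarm, because $\theta=1$. If $j<T$, extend this window backward by one observation. That observation is in slot $T$, and the product becomes $h/s_T>h$ unless the observation is a reset or does not exist. It is a reset only if the preceding period has a reset in slot $T$ and the run begins with a hit period. These two events have conditional probabilities $p^2/q$ and $p$. The exceptions thus have probability at most $p^3/q+\rho^{m-1}$.

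Altogether,
\[
\alpha_c\ge\Prob_\infty(B)(1-\sqrt p)+(1-\Prob_\infty(B))\rho-p^3/q-\rho^{m-1}.
\]
Consequently,
\[
\liminf_{m\to\infty}\alpha_c\ge\rho+p\rho(1-\rho)-O(p^{3/2}),\qquad\text{while}\qquad
\alpha_\sigma=\rho+p\rho(1-\rho)(2\rho-1)+O(p^2).
\]
Since $2\rho-1<1$, we have $\liminf_m\alpha_c>\alpha_\sigma$ for every sufficiently small $p$.

The time $t_2$ ends a period. By monotonicity, $\E_\infty\tau_c\le\E_\infty t_2+(1-\alpha_c)\E_\infty\tau_c$. Also $\E_\infty t_2/\E_\infty t_1\to1$ as $m\to\infty$. So, for all large $m$,
\[
\E_\infty\tau_c\le\frac{\E_\infty t_2}{\alpha_c}<\frac{\E_\infty t_1}{\alpha_\sigma}\le\E_\infty\sigma .
\]

\emph{Step 3: conclusion.} Choose $\rho$ close to $1$ and then $p$ small, so that Step 2 applies and the right side of \eqref{eq:gap} exceeds $2T-j-\epsilon$. The laws are now fixed. With $\beta_m=\E_\infty\tau_c\to\infty$, we have
\[
J(\tau_c)-J^*(\beta_m)\ge2T-j-\epsilon\qquad\text{for all large }m .
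\]

For (a), take $j=2$. It remains to check that $J(\tau_c)=\Jc(\beta_m)$. Any other constant-threshold rule stops either pathwise no earlier or pathwise no later than $\tau_c$. In the first case its delay is no smaller. In the second case it meets the constraint $\beta_m$ only if it equals $\tau_c$ a.s.\ under $\Prob_\infty$. It then equals $\tau_c$ a.s.\ under every $\Prob_\nu$, by absolute continuity on each $\F_n$.

For (b), take $j=\min\{3,T\}$. If $T\ge4$, then $\theta=0$ already. If $T\le3$, then $\theta=1$. But $Y_n$ has only finitely many possible values in $[0,h]$, so the same rule is obtained with $\theta=0$ and a slightly smaller threshold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:persharp}]
Use \eqref{eq:example} with $j=2$, $s_1=s$, and $s_i=1$ for $i>2$. Take $1-1/T\le\rho<1$ and $p=1-\rho$. Let $\sigma$ have $\gamma=p+p\rho^2$, and put $\beta_m=\E_\infty t_1/\alpha_\sigma$. By Lemma~\ref{lem:sigma}, $\beta_m\to\infty$ and
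\begin{equation}\label{eq:Jstar}
J^*(\beta_m)\le mT/p-\rho^2T .
\end{equation}
Let $\tau$ be any periodic-threshold rule with $J(\tau)\le mT/p-1$. We show that $\E_\infty\tau<\beta_m$ for all large $m$, uniformly in $\tau$.

The history $X_1=X_2=0$ gives the smallest possible values of $Y_1$ and $Y_2$. If $\tau$ surely stops by time $2$ on this history, then $\E_\infty\tau\le2$ and we are done. Otherwise the rule continues, with positive probability, from the state $S=1$ at the end of slot $2$. Its mean post-change duration from this state is then at most $J(\tau)$.

\emph{Step 1: false alarms from $S=1$ at the end of slot $2$.} Start the rule in this state, under the post-change law. Write its duration as $\kappa T+i$ with $0\le i\le T-1$, and let $N$ be the number of hits it sees. The rule observes slot $2$ exactly $\kappa$ times, so Wald's identity gives $\E^gN=p\,\E^g\kappa$. Thus
\begin{equation}\label{eq:wald}
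\E^g[NT/p+i]\le mT/p-1 .
\end{equation}
Along the way, the statistic equals the product of the likelihood ratios. Its final value is $\Lambda=\rho^{-N}$ if $i<T-1$, and $\Lambda=\rho^{-N}/s$ if $i=T-1$. We claim that
\begin{equation}\label{eq:line}
\frac1\Lambda\ge s\rho^{m-1}\Big[\rho+(1-\rho)\Big(m-N+\frac{p(T-1-i)}{T}\Big)\Big].
\end{equation}
Put $n=N-m+1$ and $\ell(n)=1-(1-\rho)n$. The bracket equals $\ell(n)+q(T-1-i)/T$. By convexity, $\rho^n\ge\ell(n)$ for every integer $n$. This proves \eqref{eq:line} for $i=T-1$. For $i<T-1$, it suffices to show that
\[
\rho^n/s-\ell(n)\ge q(T-1)/T .
\]
If $n\le1$, then $1/s\ge1+q$ shows that the left side is at least $q\rho^n\ge q\rho\ge q(T-1)/T$. If $n\ge2$, it is at least $\rho^2-\ell(2)=(1-\rho)^2=q$. This proves the claim.

Let $\alpha_0$ be the pre-change probability that the rule, started in this state, stops before the next reset. The two laws are equivalent on reset-free paths of each finite length, so $\alpha_0=\E^g[1/\Lambda]$. By \eqref{eq:wald} and \eqref{eq:line},
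\[
\alpha_0\ge s\rho^{m-1}[\rho+(1-\rho)p].
\]

\emph{Step 2: false alarms from $S=s/\rho$ at the end of slot $2$.} This is the state after a reset that is followed at once by a hit. By \eqref{eq:wald}, $\E^gN<m$, so in Step 1 the rule sometimes stops with $N\le m-1$. Hence the threshold of some slot is at most the value that the statistic of Step 1 takes in that slot after $m-1$ hits. From the present state, the statistic is larger by the factor $s/\rho>1$ until the next reset. So the rule stops if it sees $m-1$ further hits and then $T-1$ more observations, all without a reset. This has pre-change probability $s\rho^{m-1}$.

\emph{Step 3: renewal.} Resets occur only in slot $1$. They divide time into i.i.d.\ cycles of mean length $T/q$, and the statistic restarts in each cycle. The first observation of a cycle is a hit with probability $u$. By Steps 1 and 2, a cycle produces an alarm with probability at least $\rho^{m-1}\alpha$, where
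\[
\alpha=s\big[(1-u)(\rho+(1-\rho)p)+u\big]=s\big[\rho+(1-\rho)(p+u(1-p))\big].
\]
Since $u(1-p)=p\rho^2/s>p\rho^2$, we have $\alpha>\alpha_\sigma$. Neither number depends on $m$ or $\tau$. The first reset takes at most $T/q$ samples on average. By Wald's identity, for all large $m$,
\[
\E_\infty\tau\le\frac Tq\Big(1+\frac{\rho^{1-m}}{\alpha}\Big)<\frac Tq\cdot\frac{\rho^{1-m}-1}{\alpha_\sigma}=\beta_m .
\]
Therefore $\Jp(\beta_m)\ge mT/p-1$. Together with \eqref{eq:Jstar}, this gives $\Jp(\beta_m)-J^*(\beta_m)\ge\rho^2T-1$ for all large $m$. Choose $\rho$ with $\rho^2T\ge T-\epsilon$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{lorden} G. Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol.~42, pp.~1897--1908, 1971.

\bibitem{mous86} G. V. Moustakides, ``Optimal stopping times for detecting changes in distributions,'' \emph{Ann. Statist.}, vol.~14, pp.~1379--1387, 1986.

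\bibitem{ritov} Y. Ritov, ``Decision theoretic optimality of the CUSUM procedure,'' \emph{Ann. Statist.}, vol.~18, pp.~1464--1469, 1990.

\bibitem{lai} T. L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, pp.~2917--2929, 1998.

\bibitem{fuh} C.-D. Fuh, ``SPRT and CUSUM in hidden Markov models,'' \emph{Ann. Statist.}, vol.~31, pp.~942--977, 2003.

\bibitem{bgw} T. Banerjee, P. Gurram, and G. Whipps, ``Quickest detection of deviations from periodic statistical behavior,'' arXiv:1810.12760, 2018.

\bibitem{bgw-minimax} T. Banerjee, P. Gurram, and G. Whipps, ``Minimax-optimal algorithms for detecting changes in statistically periodic random processes,'' arXiv:1904.04239, 2019.

\bibitem{oley} Y. Oleyaeimotlagh, T. Banerjee, A. Taha, and E. John, ``Quickest change detection in statistically periodic processes with unknown post-change distribution,'' arXiv:2303.02826, 2023.

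\bibitem{bgw-bayes} T. Banerjee, P. Gurram, and G. Whipps, ``A Bayesian theory of change detection in statistically periodic random processes,'' arXiv:1904.03530, 2019.

\bibitem{mous04} G. V. Moustakides, ``Optimality of the CUSUM procedure in continuous time,'' \emph{Ann. Statist.}, vol.~32, pp.~302--315, 2004.

\bibitem{cf} A. Chronopoulou and G. Fellouris, ``Optimal sequential change-detection for fractional diffusion-type processes,'' arXiv:1102.0598, 2011.

\bibitem{els} N. El Karoui, S. Loisel, and Y. Salhi, ``Minimax optimality in robust detection of a disorder time in doubly-stochastic Poisson processes,'' \emph{Ann. Appl. Probab.}, vol.~27, 2017.

\bibitem{pollak} M. Pollak, ``Optimal detection of a change in distribution,'' \emph{Ann. Statist.}, vol.~13, pp.~206--227, 1985.

\bibitem{tajer} A. Tajer, ``Pollak's minimax quickest change detection: Non-asymptotic optimality,'' arXiv:2608.29491, 2026.

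\end{thebibliography}

\end{document}
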